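# Adaptive Search with Arbitrary Beams: An Exact Product Theorem for Independent Binary Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive sensor may spend its energy on one cell at a time, or on beams that mix the returns of many cells. We find the best policy for Gaussian noise and independent cells, each of which is empty or holds a target of known amplitude. For every number of cells, all prior probabilities, and every payoff that is a product over cells discounted exponentially in energy, separate sequential tests of single cells are exactly optimal among all adaptive linear measurements. Under a hard energy budget, these tests come within an explicit factor of the best probability of recovering the region of interest (ROI).

The method gives two sharp limits for nonnegative scenes with at most $k$ of $Q$ cells occupied, in unit noise, as $k\to\infty$ and $k/Q\to0$. With amplitudes at least $\theta$ and budget $2Q(\log k+c)/\theta^2$, the minimax probability of exact recovery tends to $\exp(-e^{-c})$. With arbitrary amplitudes and budget $\lambda_T$, the minimax squared error has a sharp threshold at $(2/e)kQ/\lambda_T$. For Ising priors with a common known amplitude and bounded parameters, we determine the best discounted recovery probability to all orders in the price of energy. At small prices, wide beams are strictly better as soon as two cells are coupled.

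## I. Introduction

A radar that sweeps a large area spends most of its energy on empty cells, and each unit that it radiates may reveal its presence. A medical scanner faces a similar problem with dose. Bashan, Raich and Hero [1] modeled such tasks as the adaptive allocation of energy to an unknown ROI. Their model allows general beam patterns, any number of steps and unequal priors. They solved a two-step problem with a uniform first step, and reported that more steps or unequal priors make the optimization intractable.

We ask what the best search is when the beams and the number of steps are both free. The difficulty comes from the beams. While cells are probed separately, independent cells stay independent under the posterior. One wide beam destroys this property. It can also correlate the errors of different cells, so a bound on the expected number of errors does not determine the probability of making none.

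Our contributions are three-fold.

1. For independent cells with known amplitudes and product payoffs discounted exponentially in energy, the optimum over all policies equals the product of the single-cell optima (Theorem 1). There is no asymptotic assumption.
2. For a hard budget, we obtain a nonasymptotic guarantee in the same model (Theorem 2). We also obtain sharp asymptotic limits for detecting and estimating sparse nonnegative scenes (Theorems 3 and 4).
3. For Ising priors with a common known amplitude, we analyze one fixed wide-beam step followed by single-cell tests. With bounded parameters, it is optimal for discounted recovery to all orders in the price (Theorem 5). Under growth and concentration conditions, it attains the limiting recovery probability for a hard budget (Theorem 6).

Section I-A reviews related work. Section II states the problem and proves the main bound, and Section III gives the policy that attains it. Section IV treats detection and estimation, Section V treats a clustered ROI, and Section VI concludes.

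### A. Related work

Wei and Hero [2] extend the policy of [1] to several steps, with cells observed separately. Malloy and Nowak [3] find the first-order $\log k$ threshold for procedures that test each cell separately. In [4] they attain this order with few wide beams. Castro [5] proves lower bounds for the expected number of errors, and notes that it is unclear whether his approach extends to the probability of exact recovery. Arias-Castro, Candès and Davenport [6] prove a lower bound of order $kQ/\lambda_T$ on the mean square error for arbitrary beams. Tsopelakos and Fellouris [7] obtain first-order optimality for a fixed number of separately observed streams.

Exact results over beam patterns have concerned a single target. Posner [8] found that the narrowest beam is best within a class of search procedures. Simchi, Kochman and Sabag [9] recently determined the least mean energy needed to locate one uniformly placed target. In their problem arbitrary beams do help, by the factor $(Q-1)/Q$. We allow any number of targets.

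Several of our tools are classical. The single-cell tests are those of Wald and Wolfowitz [10]. Lemma 1 is an instance of the optimal stopping method of Beibel and Lerche [11] and Dayanik and Karatzas [12]. Theorem 1 resembles the direct product theorems for decision trees [13], which rely on the posterior remaining a product. The first step of Algorithm 2 is the Hubbard–Stratonovich transformation [14], used to decouple spins as in [15]. The new step is Lemma 2, which shows that the single-cell optimality certificate survives arbitrary interference from other cells.

## II. Problem formulation

Consider $Q$ cells and a random ROI $\Psi$ with indicator vector $I\in\{0,1\}^Q$. The scene is $x_i=\theta_iI_i$, where the amplitudes $\theta_i>0$ are known. In Sections II and III the $I_i$ are independent, with $p_i=\Pr(I_i=1)\in(0,1)$. Logarithms are natural, and $(\cdot)'$ denotes the transpose.

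A *policy* consists of finitely many dwells. In each dwell it selects a beam $a\in\mathbb R^Q$ and observes

$$dy(t)=a(t)'x\,dt+dB(t)$$

up to a stopping time, where $B$ is a standard Brownian motion. Beams, stopping times and final decisions may depend on the past and on an independent random seed. The policy must end almost surely for every $x\in\mathbb R^Q$. A dwell of unit length is equivalent to the usual measurement $a'x+n$ with $n\sim\mathcal N(0,1)$. A *single-cell* policy uses only beams with one nonzero entry.

Define

$$w=\int a\,dy,\qquad C=\int aa'\,dt,\qquad Z(\xi)=\exp\left(\xi'w-\tfrac12\xi'C\xi\right).$$

The energy spent on cell $i$ is $\Lambda_i=C_{ii}$, and $\Lambda=\sum_i\Lambda_i$. This covers the beam patterns of [1, eq. (20)] whenever the squared weights of each cell sum to at most one.

Let $\mathrm E_\xi$ denote expectation when the scene is $\xi\in\mathbb R^Q$. The Gaussian likelihood ratio formula gives, for every nonnegative function $Y$ of the record,

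$$\mathrm E_\xi Y=\mathrm E_0\{Z(\xi)Y\},\qquad\text{and in particular}\quad \mathrm E_0Z(\xi)=1. \tag{1}$$

The policy ends with a decision $d_i$ for each cell, taken from a finite set. Let $g_i(I_i,d_i)\ge0$ be a reward that is not identically zero. Let $\beta_i(0),\beta_i(1)>0$ be the prices of energy outside and inside the ROI. The payoff is

$$V=\mathrm E\left\{\prod_{i=1}^Q g_i(I_i,d_i)\,e^{-\beta_i(I_i)\Lambda_i}\right\}. \tag{2}$$

The main special case is

$$V_\beta=\mathrm E\left\{\mathbf 1(\widehat\Psi=\Psi)\,e^{-\beta\Lambda}\right\}.$$

If each unit of energy carries a hazard $\beta$ of exposure, $V_\beta$ is the probability of finding the whole ROI before being exposed. Other rewards give generating functions of the numbers of misses and false alarms.

We first study one cell and drop its index. Put

$$\mu=\frac\theta2+\frac{\beta(1)-\beta(0)}{\theta},\qquad \xi_\pm=\mu\pm\sqrt{\mu^2+2\beta(0)}.$$

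The polynomial $\xi^2/2-\mu\xi-\beta(0)$ vanishes at $\xi_\pm$ and equals $-\beta(I)$ at $\xi=\theta I$. Hence $\xi_-<0<\theta<\xi_+$. With $u=w-\mu\Lambda$, it also follows that

$$\begin{aligned}\theta Iw-\tfrac12\theta^2I\Lambda-\beta(I)\Lambda&=\theta Iu-\beta(0)\Lambda,\\ \xi_\pm w-\tfrac12\xi_\pm^2\Lambda&=\xi_\pm u-\beta(0)\Lambda.\end{aligned} \tag{3}$$

Define

$$R(u)=\max_d\left[(1-p)g(0,d)+p\,g(1,d)e^{\theta u}\right].$$

Let $v$ be the infimum of $m_-+m_+$ over all $m_\pm\ge0$ such that

$$R(u)\le m_-e^{\xi_-u}+m_+e^{\xi_+u}\qquad\text{for every }u\in\mathbb R. \tag{4}$$

**Lemma 1:** The infimum is attained. For a minimizer, equality holds in (4) at some points $u_-\le0\le u_+$.

*Proof:* Put $r=e^{(\xi_+-\xi_-)u}$ and $\Phi(r)=R(u)e^{-\xi_-u}$. Then (4) says that the line $m_-+m_+r$ lies above $\Phi$, and we minimize its height at $r=1$.

The function $\Phi$ is positive. It is a finite maximum of nonnegative combinations of two powers of $r$ with exponents in $(0,1)$. Feasible lines therefore exist, and compactness gives a minimizer. Both of its coefficients are positive, because $\Phi(r)/r\to\infty$ at zero and $\Phi(r)\to\infty$ at infinity. Thus $\Phi(r)/(m_-+m_+r)\to0$ at both ends.

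Suppose there is no contact point in $[1,\infty)$. Then this ratio is bounded away from one on $[r_0,\infty)$ for some $r_0<1$. Adding a small positive multiple of $r_0-r$ keeps the line feasible and lowers it at $r=1$, a contradiction. For $(0,1]$, argue in the same way with $r-r_0$ and $r_0>1$. ■

**Lemma 2:** Every policy satisfies $V\le\prod_iv_i$.

*Proof:* Let $P_i$ be the prior law of $I_i$. By (1),

$$V=\mathrm E_0\sum_{I\in\{0,1\}^Q}\left[\prod_iP_i(I_i)g_i(I_i,d_i)e^{-\beta_i(I_i)\Lambda_i}\right]Z(\theta_1I_1,\ldots,\theta_QI_Q). \tag{5}$$

Fix the record, a cell $i$, and arbitrary real values $\xi_j$ for $j\ne i$. As a function of its $i$th argument,

$$Z(\xi)=A\exp\left(\xi_i\tilde w-\tfrac12\xi_i^2\Lambda_i\right),\qquad \tilde w=w_i-\sum_{j\ne i}C_{ij}\xi_j,$$

where $A>0$ does not depend on $\xi_i$. Apply (3) and (4) at $u=\tilde w-\mu_i\Lambda_i$. This gives

$$\sum_{I_i}P_i(I_i)g_i(I_i,d_i)e^{-\beta_i(I_i)\Lambda_i}Z(\ldots,\theta_iI_i,\ldots)\le\sum_{s=\pm}m_{i,s}Z(\ldots,\xi_{i,s},\ldots).$$

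Use this inequality in (5) for $i=1,\ldots,Q$ in turn. This is legitimate because all weights are nonnegative and the other arguments of $Z$ were arbitrary. We obtain

$$V\le\sum_{s\in\{-,+\}^Q}\Big(\prod_im_{i,s_i}\Big)\,\mathrm E_0Z(\xi_{1,s_1},\ldots,\xi_{Q,s_Q})=\prod_iv_i,$$

where the equality follows from (1). ■

*Discussion:* The proof replaces the amplitudes $0$ and $\theta$ by two fictitious amplitudes that lie further apart. The extra spread absorbs the price of energy exactly. Interference from other cells only shifts $u$, and (4) holds at every $u$.

### A. Search with an energy constraint

Let $P^*(\lambda_T)$ be the supremum of $\Pr(\widehat\Psi=\Psi)$ over policies with $\Lambda\le\lambda_T$ almost surely. This is the hard constraint of [1]. For every $\beta>0$,

$$P^*(\lambda_T)\le e^{\beta\lambda_T}\sup V_\beta. \tag{6}$$

## III. Search policy

### A. Optimal search policy

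**Algorithm 1:** For each cell separately:

*Step 1:* Find $u_-$ and $u_+$ from Lemma 1.

*Step 2:* Observe the cell alone until $u=w-\mu\Lambda$ first lies outside $(u_-,u_+)$. This may occur at $\Lambda=0$.

*Step 3:* Take a decision that attains the maximum in $R(u)$.

**Theorem 1:** For independent cells with known amplitudes and any payoff (2),

$$\max_{\text{all policies}}V=\prod_{i=1}^Qv_i,$$

and Algorithm 1 attains the maximum.

*Proof:* Consider one cell, and let $\tau$ be the energy at which its test stops. It is almost surely finite for every amplitude. By (3), the process

$$M=e^{-\beta(0)\Lambda}\left(m_-e^{\xi_-u}+m_+e^{\xi_+u}\right)$$

is a martingale under pure noise, and it is bounded up to $\tau$. By (1), (3) and Lemma 1, the payoff of the cell is

$$\mathrm E_0\{e^{-\beta(0)\tau}R(u_\tau)\}=\mathrm E_0M_\tau=m_-+m_+=v.$$

The tests are independent, so their payoffs multiply. Lemma 2 completes the proof. ■

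### B. Properties of the optimal policy

For $V_\beta$ the solution is explicit. For each cell put $h=\log\frac p{1-p}$, and define $\eta>0$, $\varepsilon$, $L$ and $b$ by

$$\eta(1+\eta)=\frac{2\beta}{\theta^2},\qquad\varepsilon=\frac{\eta}{1+2\eta},\qquad L=\log\frac{1-\varepsilon}{\varepsilon},\qquad b=\frac L{1+2\eta}. \tag{7}$$

Then $\xi_-=-\eta\theta$ and $\xi_+=(1+\eta)\theta$. The posterior log-odds is $\varphi=h+\theta u$, and $R=(1-p)\max(1,e^\varphi)$.

Let $H$ be the binary entropy. The weighted arithmetic–geometric mean inequality gives

$$\max(1,e^\varphi)\le e^{-H(\varepsilon)}\left(e^{-\eta\varphi}+e^{(1+\eta)\varphi}\right),$$

with equality at $\varphi=\pm b$. If $|h|\le b$, this is a majorant (4) with contact on both sides of $u=0$, so the argument of Theorem 1 shows that it is optimal. If $h<-b$, then $R(u)\le(1-p)\max(1,e^{-b+\theta u})$, which yields a majorant with contact at $u=0$. The case $h>b$ is symmetric.

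Thus each cell is observed until $|\varphi|\ge b$, and

$$v=\begin{cases}e^{-H(\varepsilon)}\left[(1-p)e^{-\eta h}+pe^{\eta h}\right],&|h|\le b,\\ \max(p,1-p),&|h|>b.\end{cases}$$

The same policy also serves a hard budget. Let $\psi(y)=y\tanh(y/2)$, and put

$$\bar\lambda=\sum_i\frac{2\left[\psi(L_i)-\psi((1+2\eta_i)h_i)\right]_+}{\theta_i^2+8\beta},\qquad\kappa^2=2\sum_i(\varepsilon_iL_i)^2.$$

**Theorem 2:** Assume independent cells with known amplitudes. For every $\lambda_T>0$ there is a $\beta$ with $\lambda_T=\bar\lambda+\kappa^{2/3}/\beta$. At this price, Algorithm 1, halted if the budget runs out, satisfies

$$\Pr(\widehat\Psi=\Psi)\ge(1-3\kappa^{2/3})\,P^*(\lambda_T).$$

The proof is in Appendix I. When $\varepsilon$ is small, it is approximately the error probability of a tested cell. For equal amplitudes and $\varepsilon$ of order $1/Q$, we have $\kappa=O(Q^{-1/2}\log Q)$, whatever the priors $p_i$.

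### C. A note on steps of fixed length

Suppose that each test is inspected only after energy increments $\Delta$ and is truncated at energy $1/\Delta$. Brownian motion crosses a level immediately after reaching it. The stopping energy and the side of exit therefore converge almost surely as $\Delta\to0$. By bounded convergence, $\prod_iv_i$ is also the supremum over policies with finitely many steps of the kind used in [1].

## IV. Limits of detection and estimation

Let $\mathcal X_k$ be the set of nonnegative scenes with at most $k$ nonzero entries. Let $\mathcal X_k(\theta)$ be the subset whose nonzero entries are at least $\theta$. In this section $k\to\infty$ and $k/Q\to0$. Policies may use arbitrary beams and obey a hard budget $\lambda_T$.

### A. Detection task

**Theorem 3:** If $\lambda_T=2Q(\log k+c)/\theta^2$ for a fixed real $c$, then

$$\sup_{\text{policies}}\ \inf_{x\in\mathcal X_k(\theta)}\Pr\nolimits_x(\widehat\Psi=\Psi)\longrightarrow\exp(-e^{-c}).$$

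Single-cell policies attain the limit.

The proof is in Appendix III. The theorem describes the entire transition from failure to success, which takes place over a bounded range of energy per cell.

### B. Estimation task

**Theorem 4:** For every $\delta>0$ and any budgets $\lambda_T>0$,

$$\sup_{\text{policies}}\ \inf_{x\in\mathcal X_k}\Pr\nolimits_x\left(\|\hat x-x\|^2\le\Big(\frac2e\pm\delta\Big)\frac{kQ}{\lambda_T}\right)$$

tends to one for the plus sign and to zero for the minus sign. Single-cell policies suffice for the first assertion.

The proof is in Appendix IV. For comparison, exhaustive search has minimax mean square error $(2+o(1))(kQ/\lambda_T)\log(Q/k)$ on this class [16].

## V. Application: searching for a clustered ROI

Targets often occur in clusters. We model this by an Ising prior,

$$P(I)=e^{\ell(I)},\qquad \ell(z)=\ell_0+h'z+\tfrac12z'Jz, \tag{8}$$

where $J$ is symmetric with zero diagonal and $\sum_j|J_{ij}|\le K$ for every $i$. The graph and the signs of the couplings are arbitrary. All targets have a common known amplitude, which we scale to $\theta=1$.

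**Algorithm 2:**

*Step 1:* Make one unit-length dwell with each row of $(J+K\,\mathrm{Id})^{1/2}$. This uses energy $KQ$.

*Step 2:* Observe each cell alone until $\varphi_i=h_i+w_i-\Lambda_i/2$ satisfies $|\varphi_i|\ge b$. Declare a target if $\varphi_i>0$.

The matrix $J+K\,\mathrm{Id}$ is positive semidefinite by diagonal dominance. After Step 1, the off-diagonal part of $C$ equals $J$ and cancels the prior couplings. From then on the posterior is a product, with log-odds $\varphi_i$.

With the parameters (7), define

$$\mathcal S=\{-\eta,1+\eta\}^Q,\qquad \bar V=e^{-QH(\varepsilon)}\sum_{z\in\mathcal S}e^{\ell(z)}.$$

Apart from the entropy factor, this is the partition function of the prior with stretched spins.

**Theorem 5:** Assume (8) and unit amplitudes.

(a) Every policy has $V_\beta\le\bar V$. With $n\sim\mathcal N(0,1)$, Algorithm 2 has

$$\log V_\beta\ge\log\bar V-\eta\sum_i\mathrm E\left(|h_i|+2K(1+\eta)+\sqrt K|n|-b\right)_+.$$

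If $K$ and $\max_i|h_i|$ are bounded, the loss is $Q\cdot O(\beta^j)$ for every $j$ as $\beta\to0$, uniformly in $Q$.

(b) Let $\mathcal M$ be a set of disjoint pairs of cells with no coupling between different pairs. Every single-cell policy has

$$\log V_\beta\le\log\bar V-\varepsilon^2\sum_{\{i,j\}\in\mathcal M}\left(1-e^{-|J_{ij}|/8}\right)^2.$$

The proof is in Appendix II. Since $\varepsilon\sim2\beta$, Theorems 1 and 5 show that *single-cell policies are optimal at every price if and only if $J=0$*. On a lattice with a fixed nonzero nearest-neighbor coupling and bounded $h_i$, wide beams win by a factor exponential in $Q$ at every sufficiently small fixed price.

For a hard budget, the prior enters through one statistic,

$$F(I)=\frac1Q\sum_i(2I_i-1)\left(h_i+(JI)_i\right).$$

This is the average drop in $\log P$ caused by flipping one cell.

**Theorem 6:** Let $Q\to\infty$ along priors (8), with unit amplitudes and $K$ fixed. Suppose that $\log Q-\max_i|h_i|\to\infty$, and that $F(I)-f_Q\to0$ in probability for some constants $f_Q$. Then, for every real $c$,

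$$P^*\big(2Q(\log Q-f_Q+c)\big)\longrightarrow\exp(-e^{-c}).$$

The proof is in Appendix III.

## VI. Conclusions and future work

For independent cells with known amplitudes and payoffs of the form (2), searching one cell at a time is exactly optimal among all adaptive beam patterns. The same change of measure gives sharp limits for sparse detection and estimation. It also quantifies the benefit of wide beams under Ising priors.

The exact identity requires the exponential price of energy. For hard budgets our results are approximate or asymptotic. We have not optimized over a prescribed number of steps, and Theorem 3 concerns at most $k$ targets rather than a known exact number. It remains open whether Theorem 1 holds for general random amplitudes, where the single-cell optimum need not have a certificate of the form (4).

## Appendix I
## Proof of Theorem 2

The quantity $\bar\lambda+\kappa^{2/3}/\beta$ is continuous in $\beta$. It tends to infinity as $\beta\to0$ and to zero as $\beta\to\infty$. A suitable $\beta$ therefore exists.

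Run Algorithm 1 without halting. Let $\tilde P$ have density $\mathbf 1(\widehat\Psi=\Psi)e^{-\beta\Lambda}/V_\beta$ with respect to the true law. Under $\tilde P$ the cell records are independent. Each has density $M_\tau/v$ relative to pure noise, so it is the record of a cell whose amplitude is $\xi_\pm$ with probability $m_\pm/v$.

Consider a tested cell, and put $\gamma^2=(\xi_+-\xi_-)^2=\theta^2+8\beta$. The posterior log-odds between $\xi_+$ and $\xi_-$ is the Markov process $(1+2\eta)\varphi$. Given the amplitude it has drift $\pm\gamma^2/2$, and it stops at $\pm L$. At log-odds $y$, the sign of the amplitude has conditional mean $\tanh(y/2)$. Wald's identity gives

$$\tilde{\mathrm E}\tau=\frac2{\gamma^2}\left[\psi(L)-\psi((1+2\eta)h)\right]\le\frac{2L}{\gamma^2}.$$

The last bound holds from every starting point. By the Markov property,

$$\tilde{\mathrm E}\tau^2=2\int_0^\infty\tilde{\mathrm E}(\tau-t)_+\,dt\le2\left(\frac{2L}{\gamma^2}\right)^2.$$

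Since $\beta=\gamma^2\varepsilon(1-\varepsilon)/2$, the variable $\beta\Lambda$ has mean $\beta\bar\lambda$ and variance at most $\kappa^2$ under $\tilde P$. We may assume $\kappa<1$. Chebyshev's inequality yields

$$\begin{aligned}\Pr(\widehat\Psi=\Psi,\ \Lambda\le\lambda_T)&=V_\beta\,\tilde{\mathrm E}\{e^{\beta\Lambda}\mathbf 1(\Lambda\le\lambda_T)\}\\&\ge V_\beta\, e^{\beta\lambda_T}e^{-2\kappa^{2/3}}(1-\kappa^{2/3}).\end{aligned}$$

Theorem 1 and (6) complete the proof. ■

## Appendix II
## Proof of Theorem 5

For $I\in\{0,1\}^Q$, let $q_I$ be the product law on $\mathcal S$ with mean $I$. Each coordinate takes the value further from $I_i$ with probability $\varepsilon$, and has variance $\eta(1+\eta)=2\beta$. Since $J$ has zero diagonal,

$$\mathrm E_{q_I}\ell(z)=\ell(I),\qquad\mathrm E_{q_I}\log Z(z)=\log Z(I)-\beta\Lambda. \tag{9}$$

Let $\tilde{\mathrm E}$ refer to a fictitious scene $z\in\mathcal S$, drawn with probability proportional to $e^{\ell(z)}$. Its final posterior is $\pi(z)=e^{\ell(z)}Z(z)/M$, where $M=\sum_{z\in\mathcal S}e^{\ell(z)}Z(z)$. Write $D$ for relative entropy. By (9),

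$$e^{\ell(I)}Z(I)e^{-\beta\Lambda}=e^{-QH(\varepsilon)}M\,e^{-D(q_I\|\pi)}.$$

Set $I$ equal to the declared indicator $\hat I$ and apply $\mathrm E_0$. By (1), every policy satisfies the identity

$$V_\beta=\bar V\ \tilde{\mathrm E}\,e^{-D(q_{\hat I}\|\pi)}. \tag{10}$$

*Part (a).* The upper bound follows from $D\ge0$.

Under Algorithm 2, $\pi$ is a product with log-odds $(1+2\eta)\varphi_i$. A cell that ends with $|\varphi_i|=b$ contributes zero to $D(q_{\hat I}\|\pi)$. Any other cell already had $|\varphi_i|>b$ after Step 1. If $\varepsilon_i'<\varepsilon$ is the smaller of its two posterior probabilities, its contribution is

$$\varepsilon\left[(1+2\eta)|\varphi_i|-L\right]+\log\frac{1-\varepsilon}{1-\varepsilon_i'}\le\eta(|\varphi_i|-b).$$

Given $z$, the value of $\varphi_i$ after Step 1 is distributed as

$$h_i+(Jz)_i+K(z_i-\tfrac12)+\sqrt K\,n. \tag{11}$$

Its absolute value is at most $|h_i|+2K(1+\eta)+\sqrt K|n|$. Jensen's inequality in (10) now gives the lower bound. The final assertion follows from $b\sim\log(1/\beta)$ and the Gaussian tail.

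*Part (b).* Here $C$ is diagonal. Write $q=q_{\hat I}$ and $\zeta=z-\hat I$. Every function of one two-valued coordinate is affine, so $\pi/q$ is proportional to $\exp(f'\zeta+\zeta'J\zeta/2)$ for some vector $f$. This exponent has mean zero under $q$. Hence

$$D(q\|\pi)=\log\mathrm E_q\,e^{f'\zeta+\zeta'J\zeta/2}\ge\sum_{\{i,j\}\in\mathcal M}\log\mathrm E_q\,e^{f_i\zeta_i+f_j\zeta_j+J_{ij}\zeta_i\zeta_j}.$$

The inequality follows by applying Jensen's inequality to the coordinates outside the pairs.

Each summand equals $D(q_{ij}\|\pi_{ij})$, where $q_{ij}$ is the marginal of the pair and $\pi_{ij}$ is its tilt by the displayed exponential. The alternating sum of $\log(\pi_{ij}/q_{ij})$ over the four points is $(1+2\eta)^2J_{ij}$. At one of these points, therefore, $|\log(\pi_{ij}/q_{ij})|\ge|J_{ij}|/4$. Every point has $q_{ij}$-mass at least $\varepsilon^2$, so

$$D(q_{ij}\|\pi_{ij})\ge\sum\left(\sqrt{q_{ij}}-\sqrt{\pi_{ij}}\right)^2\ge\varepsilon^2\left(1-e^{-|J_{ij}|/8}\right)^2.$$

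Substitution in (10) completes the proof. ■

## Appendix III
## Proofs of Theorems 6 and 3

We use two standard facts about Brownian motion with drift $\nu>0$. It ever falls by $A$ with probability $e^{-2\nu A}$. The time it takes to rise by $A$ has mean $A/\nu$ and variance $A/\nu^3$.

### A. The upper bound in Theorem 6

Choose $\beta$ so that $\varepsilon=e^{-c}/Q$. Then $\beta=\varepsilon/2+O(\varepsilon^2)$.

For $z\in\mathcal S$, let $\sigma(z)$ indicate its positive coordinates. Put $M=\sum_zP(\sigma(z))Z(z)$, so that $\mathrm E_0M=1$. Under $q_I$, the vector $\sigma(z)$ has independent coordinates and mean $I+\varepsilon(\mathbf 1-2I)$. Thus

$$\mathrm E_{q_I}\ell(\sigma(z))\ge\ell(I)-\varepsilon QF(I)-\tfrac12\varepsilon^2KQ.$$

Jensen's inequality gives $\log M\ge\mathrm E_{q_I}\log[P(\sigma(z))Z(z)/q_I(z)]$. Together with (9) and $\Lambda\le\lambda_T$, this implies

$$P(I)Z(I)\le M\exp\left(\beta\lambda_T-QH(\varepsilon)+\varepsilon QF(I)+\tfrac12\varepsilon^2KQ\right). \tag{12}$$

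Take $\lambda_T=2Q(\log Q-f_Q+c)$. Because $|F|\le\max_i|h_i|+K$, we have $f_Q=O(\log Q)$. Therefore

$$\beta\lambda_T=e^{-c}(\log Q-f_Q+c)+o(1),\qquad QH(\varepsilon)=e^{-c}(\log Q+c+1)+o(1).$$

Put $I=\hat I$ in (12), and integrate under pure noise over the event $F(\hat I)\le f_Q+\delta$. We obtain

$$\Pr(\widehat\Psi=\Psi)\le\exp\left(-e^{-c}(1-\delta)+o(1)\right)+\Pr(F(I)>f_Q+\delta),$$

uniformly over policies. Let $Q\to\infty$ and then $\delta\to0$.

### B. The lower bound in Theorem 6

Run Algorithm 2 with $b=\log Q+c-\delta$. The final posterior is a product in which each cell has error probability at most $e^{-b}$. The success probability is therefore at least $(1-e^{-b})^Q$, which tends to $\exp(-e^{\delta-c})$.

It remains to check the budget. Let $s_i=2I_i-1$, and let $N\sim\mathcal N(0,J+K\,\mathrm{Id})$ be the noise in $w$ after Step 1. At that time put $G_i=(b-s_i\varphi_i)_+$. As in (11),

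$$\sum_iG_i=Q\left(b-F(I)-\tfrac K2\right)-s'N+\sum_i(s_i\varphi_i-b)_+.$$

The centered variable $s'N$ has variance at most $2KQ$. The last sum has mean $o(Q)$, since $b-\max_i|h_i|\to\infty$.

In Step 2, $s_i\varphi_i$ has drift $1/2$. The duration of test $i$ is at most its passage time to $b$. Given $I$ and Step 1, these passage times are independent, with means $2G_i$ and variances $8G_i$. Consequently,

$$\Lambda\le KQ+2\sum_iG_i+o_P(Q)=\lambda_T-2\delta Q+o_P(Q).$$

Halting at the budget thus loses a probability $o(1)$. Let $\delta\to0$. ■

### C. Proof of Theorem 3

Scale to $\theta=1$. For the upper bound, use independent cells with $p=(k-k^{2/3})/Q$, so that $\Pr(|\Psi|\le k)\to1$. Here $\log Q-|h|\to\infty$ and $F(I)=(1-2|\Psi|/Q)|h|$. Since $p|h|\to0$, Theorem 6 applies with $f_Q=\log(Q/k)$ and gives the bound.

For the lower bound, put $A_0=\log k+c-\delta$ and $A_1=A_0+2\log(Q/k)$. Observe each cell until $w_i-\Lambda_i/2$ leaves $(-A_0,A_1)$, and declare a target at the upper end. The drift is $-1/2$ in an empty cell and at least $1/2$ in an occupied one. All decisions are therefore correct with probability at least

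$$(1-e^{-A_0})^k-Qe^{-A_1}\longrightarrow\exp(-e^{\delta-c}).$$

The energy is dominated by a sum of independent passage times with drift $1/2$. This sum has variance $O(Q\log Q)$, and its mean is at most

$$2QA_0+4k\log(Q/k)=\lambda_T-2\delta Q+o(Q).$$

The budget suffices with probability tending to one, uniformly on $\mathcal X_k(1)$. Let $\delta\to0$. ■

## Appendix IV
## Proof of Theorem 4

Since $\mathcal X_k$ is a cone, we may scale to $\lambda_T=Q$.

### A. The converse

Use independent cells with $p=(k-k^{2/3})/Q$ and $\theta=\sqrt2$. Fix small $\rho,t>0$, and set $d_i=\mathbf 1(\hat x_i>\rho)$. Give reward one to a correct decision, $z_0=e^{-t\rho^2}$ to a false alarm, and $z_1=e^{-t(\theta-\rho)^2}$ to a miss. Then

$$e^{-t\|\hat x-x\|^2}\le\prod_ig(I_i,d_i).$$

Put $\alpha=(1-z_1)/e$. Choose a common price so that $\varepsilon=\alpha p$ in (7), which gives $\beta=\alpha p+O(p^2)$. The function in the proof of Lemma 1 is

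$$\Phi(r)=\max\left\{(1-p)r^\varepsilon+pz_1r^{1-\varepsilon},\ \ (1-p)z_0r^\varepsilon+pr^{1-\varepsilon}\right\}.$$

By concavity, $r^{1-\varepsilon}\le\varepsilon+r$, and $r^\varepsilon\le a^\varepsilon(1-\varepsilon+\varepsilon r/a)$ for every $a>0$.

- With $a=1/e$, the first branch lies below a line of intercept $1-p-2\alpha p+O(p^2)$ and slope $p$.
- With $a=1/p$, the second branch lies below a line of intercept $z_0+o(1)$ and slope $p+O(p^2)$.

Since $z_0<1$, it follows that $v\le1-2\alpha p+O(p^2)$. Theorem 1 and the budget give

$$\mathrm E\,e^{-t\|\hat x-x\|^2}\le e^{\beta Q}v^Q\le e^{-\alpha k+o(k)}.$$

By Markov's inequality,

$$\Pr\left(\|\hat x-x\|^2\le(2/e-\delta)k\right)\le\exp\left(k\left[t(2/e-\delta)-\alpha+o(1)\right]\right).$$

As $t\to0$, we have $\alpha/t\to(\sqrt2-\rho)^2/e$. Choosing first $\rho$ and then $t$ small makes the right side tend to zero. Since $\Pr(x\in\mathcal X_k)\to1$, the converse follows.

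### B. The policy

Fix $s\in(0,1)$ and put $T_0=\sqrt{Q/k}$. Observe each cell until $w_i\le(\Lambda_i-s)/\sqrt2$ or $\Lambda_i=T_0$. In the first case, discard the cell and set $\hat x_i=0$. Otherwise take a fresh measurement with energy $T_0$, and use it as an unbiased estimate of $x_i$. All bounds below are uniform on $\mathcal X_k$.

A cell of amplitude $x_i$ is discarded with probability at most $e^{s(1-\sqrt2x_i)}$. The squared error from discarded targets therefore has mean at most

$$k\sup_{y\ge0}y^2e^{s(1-\sqrt2y)}=\frac{2k\,e^{s-2}}{s^2}.$$

Its variance is $O(k)$, by independence and the same bound with $y^4$ in place of $y^2$.

An empty cell survives with probability at most $e^{1/2-T_0/4}$. Since $Q=kT_0^2$, the expected number of survivors is $O(k)$. They contribute expected squared error $O(k/T_0)=o(k)$.

The passage time of an empty cell has mean $s$ and variance $2s$. Targets and fresh measurements use energy $O_P(kT_0)=o_P(Q)$. Thus $\Lambda\le sQ+o_P(Q)$, and the budget suffices with probability tending to one. Finally, choose $s$ so close to one that $2e^{s-2}/s^2<2/e+\delta$. ■
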